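# One Smoothly Biased Annotator Makes Logarithmic-Depth Circuits Learnable from Positive and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from positive and unlabeled data, the bias of the annotator is usually treated as a nuisance. We show that it can make an intractable problem tractable. Let the class be computed by an unknown Boolean circuit of polynomial size and logarithmic depth, and let the features follow any distribution of nearly linear min-entropy. Take an essentially arbitrary selection function and perturb its logarithm, once, by a small Gaussian process that is smooth in the inputs and gates of the circuit. We give an algorithm that then learns the class in polynomial time from i.i.d. positive and unlabeled data. With an unbiased annotator, or even with every true label, the same problem is cryptographically hard.

## 1. Introduction

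Given an i.i.d. sample $\{(x_i,y_i)\}$, a small Boolean formula can be learned from few examples. Under standard cryptographic assumptions it cannot be learned in polynomial time, even when the features are uniform (Kearns & Valiant, 1994; Kharitonov, 1993). In learning from Positive and Unlabeled data (PU-learning), the learner sees only the features and the positive labels that an annotator chose to supply. One would expect this to be harder still.

Consider, however, a moderator who flags fake reviews. She reaches her verdict through intermediate judgments, such as whether a phrase is generic or whether two details conflict. The chance that she flags a fake review depends slightly on these judgments. The true labels record only her conclusion, while the pattern of her omissions carries a trace of her reasoning.

The manuscript *Exploiting Labeling Bias in Learning from Positive and Unlabeled Data* (Anonymous) proposes that an annotator's selection is a smooth function of the features of an example, and that a learner should use this structure. It proves identifiability when both the target and the selection function are sigmoidal. We ask how much a smooth bias can be worth.

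Our answer is Theorem 1: a generic smooth bias makes every circuit of polynomial size and logarithmic depth learnable in polynomial time. Such circuits compute all polynomial-size formulas, including DNFs and decision trees, and all constant-depth threshold networks of polynomial size. There is one annotator, whose selection function is fixed, and one bit per example. The learner knows neither the circuit nor the selection function, and never observes an intermediate value.

## 2. Brief Literature Review

Work on biased PU-learning has concentrated on identifiability and statistical risk (Bekker et al., 2019; Shajarisales et al., 2020; Coudray et al., 2022; Furmańczyk et al., 2022). Its benchmark is the learner who sees all labels. Lee et al. (2026) give algorithms for learning from positive samples when the class is approximable by polynomials.

A second line of research avoids the hardness of learning by making the instance generic, as in the smoothed analysis of Spielman & Teng (2004). Kalai et al. (2009) learn DNFs and decision trees under randomly perturbed product distributions. Malach & Shalev-Shwartz (2019) learn tree-structured circuits whose gates correlate with the label, and Abbe et al. (2021) learn sparse polynomials with a staircase structure.

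Results for general circuits give the learner more help. A teacher labels the subconcepts (Rivest & Sloan, 1994), each example carries polynomially many auxiliary labels computed from the gates (Daniely, 2026), or the training distribution is designed to encode the circuit (Medvedev et al., 2026). Daniely's view of a human teacher as a circuit that reveals parts of its computation is the closest to ours. That selecting outputs can expose internal values is also known in cryptanalysis, for ciphers of known design (Dobraunig et al., 2018).

### 2.1. PU Learning and the SCAR Assumption

We use the setting of Elkan & Noto (2008). Triples $(X,y,l)$ are i.i.d., the learner sees $(X,l)$, and $l=1$ implies $y=1$. Write

$$t(x)=\Pr(y=1\mid x),\qquad s(x)=\Pr(l=1\mid x,y=1),\qquad h(x)=\Pr(l=1\mid x)=s(x)t(x).$$

The Selected Completely At Random (SCAR) assumption says that $s$ is constant. SCAR data can be simulated from fully labeled data, so they inherit every hardness result for supervised learning. Any gain must come from the dependence of $s$ on $x$.

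## 3. PU-learning Based on Hidden Features

The features that influence an annotator need not be those given to the learner. In the image experiments of Anonymous, for instance, the selection function is fitted on a hidden layer of a pretrained network. We treat the case in which the hidden features are unknown.

### 3.1. A Deterministic Scenario

**Assumption 1.** *The features lie in $\{\pm1\}^n$. An unknown circuit of depth $D\ge1$ has gates $g_1,\dots,g_m:\{\pm1\}^n\to\{\pm1\}$, each a Boolean function of two inputs or earlier gates, and $t(x)=\mathbf 1\{g_m(x)=1\}$.*

We write $G=(g_1,\dots,g_m)$, and call inputs and gates *wires*. The circuit may contain gates that are irrelevant to $t$.

Anonymous shows that for a deterministic target, the classifier $\mathbf 1\{h>0\}$ errs only on positives that the annotator never labels. We seek an efficient counterpart of this classifier. Throughout, $a>0$ is a small absolute constant.

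**Assumption 2.** *The unknown distribution $P$ of $X$ satisfies $P(x)\le\exp(-n^{1-a})$ for every $x$.*

No independence is required. The uniform distribution qualifies. So does any distribution after each bit is flipped independently with a probability in $[n^{-a},1/2]$.

## 4. Incorporating a Generic Smooth Bias

A standard model of a generic smooth function is a Gaussian process with squared-exponential covariance. We apply it to the raw and hidden features together.

**Assumption 3.** *The selection function is $s(x)=\min\{1,\,s_0(x)e^{\tau f(x)}\}$, where $0<\tau\le1$, the function $s_0\ge 0$ is unknown, and $f$ is one draw of the centered Gaussian process with*

$$\mathbb E f(x)f(x')=\exp\Big(-\frac{\|x-x'\|^2}{2n}-\frac{\|G(x)-G(x')\|^2}{2m}\Big).\tag{1}$$

*The circuit, $P$ and $s_0$ are fixed before $f$ is drawn, and the same $f$ is used for all examples.*

The base annotator $s_0$ may be constant, sigmoidal, or chosen by an adversary who knows the circuit. We ask only that it leave a little room below 1 for the perturbation.

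**Theorem 1.** *There are absolute constants $a>0$ and $n_0$, and an algorithm, with the following property. Suppose Assumptions 1–3 hold, $n\ge n_0$, and $S$ is an integer with*

$$\max\{n,\,m,\,2^D,\,1/\tau\}\le S\le\exp(n^a),\qquad \max_x s_0(x)\le S^{-\tau/2}.$$

*Given $n$ and $S$, the algorithm uses $S^{O(1)}$ examples $(x_i,l_i)$ and $S^{O(1)}$ time. With probability at least $1-1/S$ over $f$, the sample and its own coins, it returns a classifier $C$, computable in time $S^{O(1)}$, such that for every $\gamma\in(0,1]$*

$$\Pr\big(C(X)\ne y\big)\le\frac{2}{\gamma S}+\Pr\big(y=1,\ s_0(X)<\gamma\big).\tag{2}$$

*Proof.* This and all later proofs are in the supplementary material. □

The last term of (2) is the mass of positives that the base annotator almost never labels. For polynomial size, logarithmic depth, and inverse-polynomial $\tau$, $\gamma$ and accuracy, the running time is polynomial in $n$.

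If $\tau\le 1/\log_2 S$, every $s_0\le1/2$ is allowed. One may also take $\tau=1/S$ and $s_0\equiv S^{-\tau/2}$. This annotator misses, in expectation, only an $O(\log S/S)$ fraction of the positives, and those omissions suffice.

### 4.1. What the Bias Contributes

The conclusion fails if the bias is absent, if it is white noise, or if it ignores the hidden features. Recall that under the decisional Diffie–Hellman assumption there are pseudorandom functions with circuits of polynomial size and logarithmic depth (Naor & Reingold, 2004).

**Lemma 1.** *Suppose such pseudorandom functions exist. Let $P$ be uniform and $s_0$ constant. Replace $f$ by (i) zero, (ii) an independent standard normal variable at each point, or (iii) the Gaussian process with covariance $\exp(-\|x-x'\|^2/2n)$. In each case, no polynomial-time learner attains risk at most $1/4$ with probability at least $1/2$ on all these circuits.*

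## 5. The Learning Algorithm

We use the parameters

$$T=S^{104},\quad k=S^{112},\quad \delta=S^{-50},\quad K=n^d,\quad N=KT,\quad \omega=S^2/\sqrt K,$$

where $d$ is the least integer with $n^d\ge S^{4000}$, and we take $a=10^{-9}$. These values are chosen to be easy to check. The algorithm establishes tractability and is not meant for practical use.

The sample has size $N$. We write $\hat{\mathbb E}$ for the sample average and $\|u\|_N=(\hat{\mathbb E}u^2)^{1/2}$. *Rounding* means rounding toward zero to a multiple of $S^{-500}$.

### 5.1. The Bias as an Instrument

Let $\psi(x)=(x/\sqrt n)^{\otimes d}$, a unit vector in $\mathbb R^K$. The covariance (1) equals $e^{-2}\exp(x\cdot x'/n)\exp(G(x)\cdot G(x')/m)$. Every term of its power series is positive semidefinite, so we may write

$$f(x)=f_0(x)+\beta\sum_{j=1}^m g_j(x)\,\xi_j\cdot\psi(x),\qquad \beta=(e^2m\,d!)^{-1/2},\tag{3}$$

where $\xi_j\sim N(0,I_K)$, $f_0$ is a Gaussian process, and all of these are independent.

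Suppose we have features $\varphi(x)\in\mathbb R^p$, and choose $p\times K$ matrices $\Theta_i$ with $\Theta_i\psi(x_i)=\varphi(x_i)$. We call $\Theta=(\Theta_i)_{i\le N}$ a *lifting* of $\varphi$. Gaussian integration by parts suggests that

$$\hat{\mathbb E}[l\,\Theta]\,\xi_j\approx\tau\beta\,\hat{\mathbb E}[h\,g_j\,\varphi].$$

The right side involves an unobserved gate, whereas the matrix on the left is observable. If that matrix has small Frobenius norm, a few of its singular vectors capture the right side for every gate at once. We never need to know $\xi_j$.

The Frobenius norm is controlled by the *spread* of the lifting,

$$\operatorname{sp}(\Theta)=\max_{\|U\|_F\le1}\big(\hat{\mathbb E}\langle U,\Theta\rangle^2\big)^{1/2}.$$

The spread is a norm, and by Cauchy–Schwarz,

$$\|\hat{\mathbb E}[u\,\Theta]\|_F\le\operatorname{sp}(\Theta)\,\|u\|_N\qquad\text{for all }u\in\mathbb R^N.\tag{4}$$

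The spread of the obvious lifting $\varphi\psi^\top$ can grow with $p$. The main step is to remove this dependence.

**Lemma 2.** *With probability at least $1-S^{-2}$ over $x_1,\dots,x_N$, the following holds for every $p$. Every $\varphi$ with $\hat{\mathbb E}\varphi\varphi^\top\preceq I$ and $\max_i\|\varphi(x_i)\|^2\le T$ has a lifting of spread at most $\omega/2$.*

The proof is an iterated truncation, in the spirit of the construction of Kashin representations by Lyubarskii & Vershynin (2010).

### 5.2. Compressing and Expanding

Algorithm 1 alternates this compression with a polynomial expansion. Such alternation goes back at least to Wiskott & Sejnowski (2002).

> **Algorithm 1.** Learning from one biased annotator
>
> Set $\Phi_1\equiv1$. For $r=1,\dots,T$ carry out steps 1–4.
>
> `// Whitening and lifting, without the labels`
>
> 1. Set $\varphi=(\hat{\mathbb E}\Phi_r\Phi_r^\top+I)^{-1/2}\Phi_r$.
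> 2. Use a deterministic convex solver to find a lifting $\Theta$ of $\varphi$ with $\operatorname{sp}(\Theta)\le\omega$. If it fails, return $C\equiv0$.
>
> `// Compressing`
>
> 3. Let $M=\hat{\mathbb E}[l\,\Theta]/\omega$. Let the columns of $F$ be the top $k$ left singular vectors of $M$, scaled by their singular values and padded with zeros if needed. Round the matrix of the linear map $\Phi_r\mapsto(\hat{\mathbb E}[l\varphi]\cdot\varphi,\ F^\top\varphi)$. Call the resulting functions $(\hat h,Z)$.
>
> `// Expanding`
>
> 4. Let $A_r=\{x:\hat h(x)\ge S^{-2},\ \|Z(x)\|\le S\}$, and let $W=(1,x,Z/\hat h)$ on $A_r$. Put $\Upsilon=\big(S^{-16}\mathbf 1_{A_r}W^{\otimes4},\ \mathbf 1\{\hat h<S^{-2}\}\big)$. Append the rounded values of $\Upsilon$ to $\Phi_r$ to obtain $\Phi_{r+1}$.
>
> `// Returning the classifier`
>
> 5. Return $C=\mathbf 1_{A_r}$ for a uniformly random $r\in\{1,\dots,T\}$.

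For a function $u$, let $u_r=\hat{\mathbb E}[u\varphi]\cdot\varphi$ be its ridge regression on $\Phi_r$. The next lemma says that $Z$ retains the regression of every $hg_j$, although the features were built from the same $f$ and the same labels.

**Lemma 3.** *With probability at least $1-2S^{-2}$, step 2 never fails, $|f(x_i)|<\frac12\ln S$ for all $i$, and in every round:*

*(i) $\|\hat h-h_r\|_N\le\delta/2$ and $\hat{\mathbb E}\|Z\|^2\le2$;*

*(ii) for every gate $g$ there is a vector $b_g$ with $\|b_g\|\le S^5$ and $\|b_g\cdot Z-(hg)_r\|_N\le\delta/2$.*

Call round $r$ *calibrated* if, for every gate $g$,

$$\|\hat{\mathbb E}[(h-\hat h)\Upsilon]\|\le2\delta,\qquad \|\hat{\mathbb E}[(hg-b_g\cdot Z)\Upsilon]\|\le2\delta.\tag{5}$$

A potential argument of the kind used for multicalibration (Hébert-Johnson et al., 2018) gives the following.

**Lemma 4.** *On the event of Lemma 3, all but an $S^{-2}$ fraction of the rounds are calibrated.*

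Finally, calibration against polynomials of degree four forces the estimates $b_g\cdot Z/\hat h$ to follow the whole circuit. Their error grows by only a constant factor per layer.

**Lemma 5.** *On the event of Lemma 3, every calibrated round satisfies*

$$\hat{\mathbb E}[(1-t)\mathbf 1_{A_r}]\le S^{-2},\qquad \hat{\mathbb E}[h\,\mathbf 1_{A_r^c}]\le4S^{-2}.$$

## 6. Conclusions and Outlook

A single generic smooth bias makes logarithmic-depth circuits efficiently learnable from positive and unlabeled data. Under standard assumptions, such an annotator is more useful to a polynomial-time learner than a perfect one.

The result requires the bias to depend on all the gates of some circuit for the target. We have not obtained polynomial time beyond logarithmic depth, and we do not cover distributions of low entropy. We also perturb $\log s$, as in log-linear models of sampling bias (Fithian et al., 2014). Perturbing the logit would replace $hg$ by $h(1-s)g$, and our argument does not remove the unknown factor $1-s$. These extensions, and a practical running time, remain open.

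## References

Abbe, E., Boix-Adserà, E., Brennan, M., Bresler, G., and Nagaraj, D. The staircase property: How hierarchical structure can guide deep learning. *NeurIPS*, 2021.

Anonymous. Exploiting labeling bias in learning from positive and unlabeled data. Manuscript.

Bekker, J., Robberechts, P., and Davis, J. Beyond the selected completely at random assumption for learning from positive and unlabeled data. *ECML PKDD*, 2019.

Coudray, O., Keribin, C., Massart, P., and Pamphile, P. Risk bounds for PU learning under selected at random assumption. arXiv:2201.06277, 2022.

Daniely, A. Deep networks learn deep hierarchical models. arXiv:2601.00455, 2026.

Dobraunig, C., Eichlseder, M., Korak, T., Mangard, S., Mendel, F., and Primas, R. SIFA: Exploiting ineffective fault inductions on symmetric cryptography. *IACR TCHES*, 2018.

Elkan, C. and Noto, K. Learning classifiers from only positive and unlabeled data. *KDD*, 2008.

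Fithian, W., Elith, J., Hastie, T., and Keith, D. Bias correction in species distribution models: Pooling survey and collection data for multiple species. arXiv:1403.7274, 2014.

Furmańczyk, K., Mielniczuk, J., Rejchel, W., and Teisseyre, P. Double logistic regression approach to biased positive-unlabeled data. arXiv:2209.07787, 2022.

Hébert-Johnson, U., Kim, M., Reingold, O., and Rothblum, G. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

Kalai, A., Samorodnitsky, A., and Teng, S.-H. Learning and smoothed analysis. *FOCS*, 2009.

Kearns, M. and Valiant, L. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 1994.

Kharitonov, M. Cryptographic hardness of distribution-specific learning. *STOC*, 1993.

Lee, J., Mehrotra, A., and Zampetakis, M. Smoothed analysis of learning from positive samples. 2026.

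Lyubarskii, Y. and Vershynin, R. Uncertainty principles and vector quantization. *IEEE Transactions on Information Theory*, 2010.

Malach, E. and Shalev-Shwartz, S. Learning Boolean circuits with neural networks. arXiv:1910.11923, 2019.

Medvedev, M., Attias, I., Cornacchia, E., Misiakiewicz, T., Vardi, G., and Srebro, N. Positive distribution shift as a framework for understanding tractable learning. arXiv:2602.08907, 2026.

Naor, M. and Reingold, O. Number-theoretic constructions of efficient pseudo-random functions. *Journal of the ACM*, 2004.

Rivest, R. and Sloan, R. A formal model of hierarchical concept learning. *Information and Computation*, 1994.

Shajarisales, N., Spirtes, P., and Zhang, K. Learning from positive and unlabeled data by identifying the annotation process. arXiv:2003.01067, 2020.

Spielman, D. and Teng, S.-H. Smoothed analysis of algorithms. *Journal of the ACM*, 2004.

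Üstünel, A. S. and Zakai, M. *Transformation of Measure on Wiener Space*. Springer, 2000.

Wiskott, L. and Sejnowski, T. Slow feature analysis: Unsupervised learning of invariances. *Neural Computation*, 2002.

## Supplementary Material

### A.1. Preliminary Bounds

All inequalities below hold once $n_0$ is large enough. Put $J=4105$. Since $n\le S$, we have $K\le S^{4001}$ and $N\le S^J\le\exp(Jn^a)$. The choice of $a$ gives

$$K^{16a(J+1)}\le S.\tag{6}$$

Also $d\le4001\ln S\le n^{2a}$, so $d!\le K^{2a}\le S$ and $1/(\tau\beta)\le eS^2$.

On $A_r$ we have $\|W\|\le S^4$. The two parts of $\Upsilon$ have disjoint supports, so $\|\Upsilon\|\le1$ everywhere. Hence in every round

$$\|\varphi\|^2\le\|\Phi_r\|^2\le T,\qquad \hat{\mathbb E}\varphi\varphi^\top\preceq I,\qquad p:=\dim\Phi_r\le S^{553}.$$

By (4), $\|M\|_F\le1$, and clearly $\|\hat{\mathbb E}[l\varphi]\|\le1$. The matrix in step 3 therefore has entries in $[-1,1]$. Each of the two roundings changes the vector concerned, $(\hat h,Z)$ or $\Upsilon$, by at most $S^{-100}$ in norm at every point.

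A *history* is a list of at most $T$ matrices of the shapes used in step 3, whose entries are multiples of $S^{-500}$ in $[-1,1]$. There are at most $\exp(S^{800})$ histories. A history determines the functions $\Phi_r$ and the sets $A_r$ on the whole cube, without reference to the data.

We also need a tail bound for a Gaussian divergence. It follows from a standard change of variables (see Üstünel & Zakai, 2000).

**Lemma 6.** *Let $V:\mathbb R^K\to\mathbb R^K$ be Lipschitz, with $\|V\|\le\omega$ and $\|\nabla V\|_F\le\omega$ almost everywhere. For $\xi\sim N(0,I_K)$ and $z>0$,*

$$\Pr\big(|\xi\cdot V(\xi)-\operatorname{div}V(\xi)|\ge z\big)\le3e^{-z/(2\omega)}.$$

*Proof.* Let $\lambda=\pm1/(2\omega)$. Since $\lambda V$ is $\frac12$-Lipschitz, the map $\xi\mapsto\xi-\lambda V(\xi)$ is a bi-Lipschitz bijection. Changing variables in the Gaussian integral gives

$$1=\mathbb E\Big[\exp\big(\lambda\,\xi\cdot V-\tfrac12\lambda^2\|V\|^2\big)\det(I-\lambda\nabla V)\Big].$$

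For $q\ge2$ we have $|\operatorname{tr}(\lambda\nabla V)^q|\le2^{-q}$. The power series of the logarithm thus gives $\ln\det(I-\lambda\nabla V)\ge-\lambda\operatorname{div}V-\frac14$. Hence $\mathbb E\exp(\lambda(\xi\cdot V-\operatorname{div}V))\le e^{3/8}<3/2$. Apply Markov's inequality for both signs of $\lambda$. □

### A.2. Proof of Lemma 1

In each case, the joint law of $f(x_1),\dots,f(x_N)$ given the $x_i$ does not depend on the circuit, and can be sampled efficiently to negligible error. With oracle access to a Boolean function we can therefore simulate the PU sample, run the learner, and estimate its risk on fresh points. For a truly random function, the risk is $1/2-o(1)$ with probability $1-o(1)$. A successful learner would thus distinguish the pseudorandom family from a random function. □

### A.3. Proof of Lemma 2

*Step 1: nearly orthogonal dual vectors.* For $x$ in the support of $P$ and a coordinate $c\le n$, define

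$$\pi_c(x)=\Pr(X_c=x_c\mid X_{<c}=x_{<c}),\qquad \Delta_c(x)=x_c-\mathbb E[X_c\mid X_{<c}=x_{<c}].$$

Then $x_c\Delta_c(x)=2(1-\pi_c(x))$, and the $\Delta_c(X)$ are martingale differences bounded by 2. For $i\ne j$, Azuma's inequality, conditionally on $x_j$, gives

$$\Pr\big(|\Delta(x_i)\cdot\Delta(x_j)|>n^{1/2+a}\big)\le2\exp(-n^{2a}/32).$$

Also $\Pr(\pi_c(X)<e^{-n^{2a}})\le e^{-n^{2a}}$. By a union bound, with probability at least $1-S^{-2}$ neither of these events occurs for any sample points or coordinate. We work on this event.

For $\pi\in(0,1]$ we have $\ln(1/\pi)\le(1-\pi)(1+\ln(1/\pi))$. With Assumption 2 this yields

$$n^{1-a}\le\sum_c\ln\frac1{\pi_c(x_i)}\le(1+n^{2a})\sum_c(1-\pi_c(x_i))\le n^{2a}\;x_i\cdot\Delta(x_i).$$

Write $\psi_i=\psi(x_i)$, and put

$$\chi_i=\Big(\frac{\sqrt n\,\Delta(x_i)}{x_i\cdot\Delta(x_i)}\Big)^{\otimes d},\qquad L=K^{4a}.$$

Then

$$\chi_i\cdot\psi_i=1,\qquad \|\chi_i\|\le(2n^{3a})^d\le L,\qquad (\chi_i\cdot\chi_j)^2\le\frac{K^{14a}}K\le\frac SK\quad(i\ne j).\tag{7}$$

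By (6), $L^4\le S$ and $L^{2J}\le S$. The vectors $\chi_i$ serve only to prove existence; the algorithm does not use them.

*Step 2: iterated truncation.* Start with $\varphi_i^{0}=\varphi(x_i)$. Given $(\varphi_i^q)_{i\le N}$ with $q<J$, put $\Xi_i=\varphi_i^q\chi_i^\top$. Let $\Gamma$ be the second-moment matrix of the $\Xi_i$, viewed as vectors in $\mathbb R^{pK}$. Let $\Pi$ project onto the eigenspaces of $\Gamma$ with eigenvalue above $2S^3/K$. Define

$$\Theta_i^q=(I-\Pi)\Xi_i,\qquad \varphi_i^{q+1}=(\Pi\,\Xi_i)\psi_i.$$

By construction and (7),

$$\varphi_i^q=\Theta_i^q\psi_i+\varphi_i^{q+1},\qquad \operatorname{sp}(\Theta^q)^2\le2S^3/K.$$

Write $\Sigma_q=\hat{\mathbb E}\,\varphi^q(\varphi^q)^\top$. We bound the remainder in three ways.

First, $\|\varphi_i^{q+1}\|\le\|\Xi_i\|_F\le L\|\varphi_i^q\|$. Thus $\|\varphi_i^q\|^2\le L^{2q}T\le ST$.

Second, consider the $N\times pK$ matrix with rows $\Xi_i$. By its singular value decomposition, applying $\Pi$ to each row is the same as applying one orthogonal projection of $\mathbb R^N$ to each column. Such a projection does not increase the norm of any linear combination of columns. Hence for $w\in\mathbb R^p$,

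$$\hat{\mathbb E}(w\cdot\varphi^{q+1})^2\le\hat{\mathbb E}\|w^\top(\Pi\,\Xi)\|^2\le\hat{\mathbb E}\|w^\top\Xi\|^2\le L^2\,\hat{\mathbb E}(w\cdot\varphi^q)^2.$$

Thus $\|\Sigma_q\|_{\rm op}\le L^{2q}\le S$.

Third, separating the terms $i\ne j$ from the terms $i=j$ and using $N=KT$,

$$\operatorname{tr}\Gamma^2=\frac1{N^2}\sum_{i,j}(\varphi_i^q\cdot\varphi_j^q)^2(\chi_i\cdot\chi_j)^2\le\frac SK\operatorname{tr}\Sigma_q^2+\frac{L^4ST}N\operatorname{tr}\Sigma_q\le\frac{2S^2}K\operatorname{tr}\Sigma_q.$$

It follows that

$$\operatorname{tr}\Sigma_{q+1}\le\operatorname{tr}(\Pi\Gamma)\le\frac K{2S^3}\operatorname{tr}\Gamma^2\le\frac{\operatorname{tr}\Sigma_q}S.$$

After $J$ steps, $\operatorname{tr}\Sigma_J\le T/S^J\le1/K$. Lift this last remainder by $\Theta_i^J=\varphi_i^J\chi_i^\top$. Its squared spread is at most $\hat{\mathbb E}\|\Theta^J\|_F^2\le L^2/K\le S/K$. The sum $\sum_{q=0}^J\Theta^q$ is a lifting of $\varphi$, with spread at most $(J+1)\sqrt{2S^3/K}\le\omega/2$. □

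### A.4. Proof of Lemma 3

Fix sample points satisfying Lemma 2. Step 2 minimizes a spectral norm over an affine space, and the minimum is at most $\omega/2$. Projected subgradient descent therefore reaches the value $\omega$ in $S^{O(1)}$ steps.

Each $f(x_i)$ is standard normal. So except with probability $S^{-3}$,

$$\max_i|f(x_i)|<\tfrac12\ln S,\qquad \max_j\|\xi_j\|\le2\sqrt K.\tag{8}$$

On this event $s_0e^{\tau f}<1$ at every sample point.

*A fixed history.* Fix a history of length $r-1$. Together with the sample points it determines $\varphi$ and $\Theta$, which are therefore independent of $f$ and of the labels. Fix also a gate $g_j$ and a row index $c\le p$, and let $\theta_i\in\mathbb R^K$ be row $c$ of $\Theta_i$.

Condition on everything in (3) except $\xi_j$, and regard

$$V(\xi_j)=\hat{\mathbb E}[h\,\theta]$$

as a function of $\xi_j$ through $h$. It is Lipschitz, and $\|V\|\le\omega$ by (4). Almost everywhere,

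$$\nabla V=\hat{\mathbb E}[u\,\theta\psi^\top],\qquad u=\tau\beta\,g_j\,h\,\mathbf 1\{s_0e^{\tau f}<1\}.$$

Applying (4) to each column gives $\|\nabla V\|_F^2\le\omega^2\,\hat{\mathbb E}[u^2\|\psi\|^2]\le\omega^2$. Because $\Theta$ is a lifting,

$$\operatorname{div}V=\hat{\mathbb E}[u\,\theta\cdot\psi]=\hat{\mathbb E}[u\,\varphi_c].$$

Take $z=S^{-800}$. By Lemma 6,

$$\big|\hat{\mathbb E}[h\,\theta]\cdot\xi_j-\hat{\mathbb E}[u\,\varphi_c]\big|\le z\tag{9}$$

except with probability $3\exp(-S^{1000})$.

Next condition on all the Gaussian variables, assuming (8). The labels are then independent with means $h(x_i)$. Moreover $\hat{\mathbb E}(\theta\cdot\xi_j)^2\le4\omega^2K=4S^4$ and $\hat{\mathbb E}\varphi_c^2\le1$. By Hoeffding's inequality,

$$\big|\hat{\mathbb E}[(l-h)\,\theta\cdot\xi_j]\big|\le z,\qquad \big|\hat{\mathbb E}[(l-h)\varphi_c]\big|\le z\tag{10}$$

except with probability $4\exp(-S^{1000})$.

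*All histories.* A union bound shows that (8), (9) and (10) hold for all histories, gates and rows, except with probability $S^{-2}$. In particular they hold for the history that the algorithm produces.

*The conclusions.* Put $b_j^\circ=\omega\xi_j/(\tau\beta)$. Then $\|b_j^\circ\|\le2S^2\cdot eS^2\le S^5$. By (8), the indicator in $u$ equals 1 on the sample. So (9) and (10) give

$$\big\|Mb_j^\circ-\hat{\mathbb E}[hg_j\varphi]\big\|\le\frac{2z\sqrt p}{\tau\beta}\le S^{-51}.$$

Let $b_{g_j}$ list the coordinates of $b_j^\circ$ along the top $k$ right singular vectors of $M$. Since $\|M\|_F\le1$, the remaining singular values are at most $k^{-1/2}$. Thus $\|Fb_{g_j}-Mb_j^\circ\|\le S^5/\sqrt k=S^{-51}$.

We have $\|w\cdot\varphi\|_N\le\|w\|$ for every $w$. Allowing for rounding,

$$\|b_{g_j}\cdot Z-(hg_j)_r\|_N\le2S^{-51}+S^{-95}\le\delta/2.$$

In the same way, $\|\hat h-h_r\|_N\le z\sqrt p+S^{-100}\le\delta/2$ and $\hat{\mathbb E}\|Z\|^2\le(\|F\|_F+S^{-100})^2\le2$. □

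### A.5. Proof of Lemma 4

For $u\in\{h,hg_1,\dots,hg_m\}$ define

$$\mathcal R_r(u)=\min_w\ \|u-w\cdot\Phi_r\|_N^2+\|w\|^2\ \in[0,1].$$

The minimizer satisfies $w\cdot\Phi_r=u_r$, and in particular $\|u-u_r\|_N\le1$.

Let $\Upsilon'$ be the rounded block appended in round $r$, and let $v=\hat{\mathbb E}[(u-u_r)\Upsilon']$. Keep the old coefficients and give $\Upsilon'$ the coefficient $v/2$. Since $\|\Upsilon'\|\le1$, this shows

$$\mathcal R_{r+1}(u)\le\mathcal R_r(u)-\|v\|^2/2.$$

So at most $2(m+1)/\delta^2\le T/S^2$ rounds have $\|v\|>\delta$ for some $u$.

In every other round, replace $\Upsilon'$ by $\Upsilon$, and replace $u_r$ by its approximation from Lemma 3. This changes $v$ by at most $S^{-100}+\delta/2$, which gives (5). □

### A.6. Proof of Lemma 5

Write $A=A_r$. On $A$, define $\hat g=b_g\cdot Z/\hat h$ for each gate and $\hat g=g$ for each input. Each $\hat g$ is a linear function of $W$ with coefficient norm at most $S^5$.

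*Step 1: calibration for monomials.* A monomial $\phi$ of degree at most four in the $\hat g$ equals $w\cdot W^{\otimes4}$ for some $\|w\|\le S^{20}$. Put $\zeta=4\delta S^{36}=4S^{-14}$. By (5), for every gate $g$,

$$\big|\hat{\mathbb E}[\mathbf 1_A(h-\hat h)\phi]\big|\le\zeta/2,\qquad \big|\hat{\mathbb E}[\mathbf 1_A(hg-\hat h\hat g)\phi]\big|\le\zeta/2.\tag{11}$$

Let $\nu[\,\cdot\,]=\hat{\mathbb E}[\mathbf 1_A\,h\,\cdot\,]$, a positive linear functional, and let $e_g=g-\hat g$. If $\phi$ has degree at most three, apply the first bound in (11) to $\hat g\phi$ and the second to $\phi$. This gives

$$|\nu[e_g\phi]|\le\zeta.\tag{12}$$

For inputs, (12) is trivial.

*Step 2: fourth moments.* Since $g^2=1$, expanding both sides verifies the identity

$$e_g^4+3(1-\hat g^2)^2=4e_g^2+4(\hat g-\hat g^3)e_g.$$

By (12),

$$\nu[e_g^4]+3\,\nu[(1-\hat g^2)^2]\le4\,\nu[e_g^2]+8\zeta.\tag{13}$$

*Step 3: one layer.* Let the gate $g$ have parents $g'$ and $g''$, and write $g=c_0+c_1g'+c_2g''+c_3g'g''$. Because the gate is Boolean, $\sum c_i^2=1$ and so $\sum|c_i|\le2$. Also $|c_1\pm c_3|\le1$ and $|c_2\pm c_3|\le1$. Let $\tilde g$ be the same polynomial evaluated at $(\hat g',\hat g'')$. Then

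$$|g-\tilde g|\le|e_{g'}|+|e_{g''}|+|e_{g'}e_{g''}|.\tag{14}$$

Put $E=\max\{\nu[e_{g'}^2],\nu[e_{g''}^2]\}$. By (13) and (14),

$$\nu[(g-\tilde g)^2]\le3(2E+4E+8\zeta)=18E+24\zeta.$$

On the other hand $g-\tilde g=e_g+(\hat g-\tilde g)$, and (12) gives $|\nu[e_g(\hat g-\tilde g)]|\le3\zeta$. Hence

$$\nu[e_g^2]+\nu[(\hat g-\tilde g)^2]+2\zeta\le18E+32\zeta\le18(E+2\zeta).$$

Inputs have zero error. By induction on depth, the left side is at most $\eta:=2\cdot18^D\zeta$ for every gate. Then (13) gives $\nu[(1-\hat g^2)^2]\le4\eta/3$.

*Step 4: excluding negatives.* Consider the quartic

$$Q=(1-\hat g_m)^2+\sum_{j=1}^m\Big[(\hat g_j-\tilde g_j)^2+(1-\hat g_j^2)^2\Big].$$

Wherever $h>0$ we have $g_m=1$, so $\nu[(1-\hat g_m)^2]=\nu[e_{g_m}^2]\le\eta$. Thus $\nu[Q]\le4m\eta$. The absolute values of the coefficients of $Q$ sum to at most $17m$, and $\eta\ge36\zeta$. So (11) gives

$$\hat{\mathbb E}[\mathbf 1_A\,\hat h\,Q]\le5m\eta.\tag{15}$$

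We claim that every $x\in A$ with $Q(x)<1/25$ is positive. At such a point, each quantity squared in $Q$ is below $1/5$ in absolute value. We show by induction that $|e_g(x)|\le1/5$ for every wire.

This is clear for inputs. If it holds for the parents of $g$, then (14) gives $|e_g|\le11/25+1/5<1$, so $\hat g$ has the sign of $g$. Therefore

$$|e_g|=\frac{|1-\hat g^2|}{|g+\hat g|}\le\frac15,$$

which completes the induction. Since $\hat g_m>4/5$, we conclude that $g_m(x)=1$.

So $Q\ge1/25$ at every negative point of $A$. Using (15), the bound $\hat h\ge S^{-2}$ on $A$, and $18^D\le S^5$,

$$\hat{\mathbb E}[(1-t)\mathbf 1_A]\le125\,S^2m\eta\le1000\,S^{-6}\le S^{-2}.$$

*Step 5: retaining positives.* The last coordinate of $\Upsilon$ in (5) gives $\hat{\mathbb E}[h\,\mathbf 1\{\hat h<S^{-2}\}]\le S^{-2}+2\delta$. By Markov's inequality, at most a $2S^{-2}$ fraction of the sample has $\|Z\|>S$. Adding these bounds gives $\hat{\mathbb E}[h\,\mathbf 1_{A^c}]\le4S^{-2}$. □

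### A.7. Proof of Theorem 1

With probability at least $1-3S^{-2}$, the event of Lemma 3 holds and, by Lemma 4, the chosen round is calibrated. At every sample point we then have $s\ge s_0S^{-1/2}$. Lemma 5 gives

$$\hat{\mathbb E}[(1-t)C]\le S^{-2},\qquad \hat{\mathbb E}[t\,s_0(1-C)]\le4S^{-3/2}.$$

The classifier $C$ belongs to a fixed family of size at most $\exp(S^{800})$. By Hoeffding's inequality and a union bound, both averages are within $S^{-2}$ of their expectations, except with probability $S^{-2}$. Hence with probability at least $1-1/S$,

$$\Pr(C(X)=1,\ y=0)\le1/S,\qquad \mathbb E[t\,s_0(1-C)]\le1/S.$$

The second bound implies $\Pr(C(X)=0,\ y=1,\ s_0(X)\ge\gamma)\le1/(\gamma S)$, and (2) follows.

Each of the $T$ rounds consists of linear algebra and one convex program in dimension $S^{O(1)}$. As usual, we treat these numerical steps as exact. All numbers passed between rounds are bounded multiples of $S^{-500}$, so their length does not grow with $r$. Training, and evaluating $C$ at a new point, therefore take time $S^{O(1)}$. □
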